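# Partial Identification of Concordance Differences between Survival Models under Dependent Right Censoring

Claude

*Autonomous unpublished manuscript*

## Abstract

Survival prediction models are commonly ranked by the concordance index (C-index). When the dependence between event and censoring times is unrestricted, sharp bounds are known for the C-index of one model, but not for the difference between two models, which decides the ranking. We show that the nature of this problem depends on whether the C-index has a horizon. Without a horizon, the sharp bounds have a closed form that can be evaluated in quadratic time. With a horizon, the same construction gives valid bounds whose error is of second order in the censoring proportion, but deciding whether one model robustly dominates another is coNP-complete. In both cases, the sharp bounds and the worst-case regret of each model can be estimated at the optimal rate $n^{-1/2}$, uniformly over observed-data distributions, and dominance can be tested with finite-sample level. With a horizon, however, no polynomial-time procedure attains any uniform polynomial rate unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

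## 1 Introduction

Ranking survival models by discrimination requires the order of the event times, and right censoring hides part of that order. The standard measure of discrimination is the C-index, the probability that a model assigns the higher risk to the member of a pair who has the event first (Harrell et al., 1982). Its truncated version counts only pairs whose first event precedes a horizon $\tau$ (Uno et al., 2011). A new model or biomarker is usually judged by the resulting change in the C-index.

Earlier work estimates this change by inverse probability weighting, which needs independent or conditionally independent censoring (Uno et al., 2011; Gerds et al., 2013). Censored data cannot confirm such a condition (Tsiatis, 1975). Evaluation under an assumed copula (Lillelund et al., 2026) rests on a different unverifiable condition. Partial identification instead reports all values that are compatible with the data (Peterson, 1976; Manski, 2003).

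Two recent studies apply partial identification to survival prediction. Komiyama and Matsuda (2026a) obtain sharp bounds on differences in the integrated Brier score. Their main observation is that two models face the same unknown event times, so a difference should be bounded directly. In their applications, the direct bounds were 8% to 20% as wide as those combined from single models. Komiyama and Matsuda (2026b) obtain sharp bounds on the truncated C-index of one model and compute their estimates in time $O(n\log n)$. For model choice they combine single-model bounds, which gives only a conservative bound on regret. The inferential guarantees of both studies hold for a fixed observed-data distribution.

This paper studies the sharp bounds on a C-index difference. A Brier score difference is an average over individuals and can be optimized one individual at a time. A C-index difference is an average over pairs, so its bound is the value of a nonconvex problem in all the unknown event times. Moreover, only the pairs on which the two models disagree contribute, and these pairs do not form a single ranking.

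Related problems have been studied without right censoring. Guerdan et al. (2024) use shared unobserved outcomes to compare decision policies. Cutbill and Tabri (2022) and Zeng et al. (2025) bound rank correlations under missing data. Brandenburg et al. (2011) show that it is NP-hard to complete an arbitrary partial order so that it is closest to a given ranking in Kendall distance. That result does not cover the special orders produced by right censoring.

We make three contributions.

1. **Identification.** Without a horizon, the sharp bounds on a C-index difference have a closed form (Theorem 1). With a horizon, we give explicit outer bounds whose error comes only from pairs in which both members are censored and the models disagree (Theorem 2).
2. **Uniform inference.** The sharp bounds, and hence the exact worst-case regret, can be estimated at rate $n^{-1/2}$ without smoothness or uniqueness conditions (Theorem 4).
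3. **A computational barrier.** With a horizon, robust dominance is coNP-complete (Theorem 3). Under the randomized exponential time hypothesis, the smallest margin of dominance that polynomial-time tests can detect uniformly lies between two powers of $1/\log n$, although a margin of order $n^{-1/2}$ is statistically detectable (Theorem 5).

Thus one model with a horizon is tractable, and so are two models without one, but two models with a horizon are not.

Section 2 presents the identification results, Section 3 treats estimation and testing, and Section 4 concludes. The proofs are collected in Appendices A and B.

## 2 Partial identification of concordance differences

Section 2.1 defines the target. Sections 2.2 and 2.3 compare two models without and with a horizon, and Section 2.4 considers several models.

### 2.1 Framework and evaluation targets

An individual has an event time $T\in[0,\infty)$, a censoring time $C\ge0$, and covariates $X$. The observation is $O=(Y,\Delta,X)$, where $Y=\min(T,C)$ and $\Delta=\mathbf 1(T\le C)$. Let $P$ be the distribution of $O$, and let $\mathcal Q(P)$ be the set of all distributions of $(T,C,X)$ that generate $P$. Inside expectations, primes denote an independent copy.

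Fix a horizon $\tau\in(0,\infty]$, and put $\tilde T=\min(T,\tau)$ and $\tilde Y=\min(Y,\tau)$. Model $j$ assigns a fixed measurable risk score $R_j=R_j(X)$. Its C-index is

$$
\mathcal C_j(Q)=\frac12+\frac{\mathbb E_Q[\operatorname{sgn}(R_j-R_j')\operatorname{sgn}(\tilde T'-\tilde T)]}{4D(Q)},
\qquad
D(Q)=\frac{1-Q(T\ge\tau)^2}{2},
$$

where $\operatorname{sgn}0=0$. This is the probability of ordering a pair correctly, given that its first event precedes $\tau$, with ties scored as one half. For continuous $T$ and $R_j$, it is the index of Uno et al. (2011). If the observed event times have no atoms, requiring $T$ to be continuous changes none of the bounds below (Appendix A).

Call an individual *early-censored* if $I=\mathbf 1(\Delta=0,Y<\tau)$ equals one. Write

$$
\mu=P(I=1),\qquad p=P(\Delta=1,Y<\tau),
$$

and assume $p>0$. Given $O=o$, the set $A(o)$ of possible values of $\tilde T$ is $(y,\tau]\cap\mathbb R$ for an early-censored individual and $\{\tilde y\}$ otherwise. Let $Z=I\,\mathbf 1(T\ge\tau)$ and $m(Q)=\mathbb E_QZ$. If $m(Q)=m$, then $D(Q)$ equals

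$$
D_m=\tfrac12\{1-(1-p-\mu+m)^2\}\in[p/2,\,1/2].
$$

Our target is the shortfall of model $j$ from model $k$, together with its sharp upper bound:

$$
\theta_{jk}(Q)=\mathcal C_k(Q)-\mathcal C_j(Q),
\qquad
\overline\theta_{jk}(P)=\sup_{Q\in\mathcal Q(P)}\theta_{jk}(Q).
$$

The set $\mathcal Q(P)$ is convex, and $\theta_{jk}$ is continuous along its segments. The identified set is therefore an interval with closure $[-\overline\theta_{kj},\overline\theta_{jk}]$. In the terminology of Komiyama and Matsuda (2026a), model $j$ *robustly strictly dominates* model $k$ if $\overline\theta_{jk}(P)<0$.

For a fixed pair of models, we drop the subscripts and identify $x$ with $(r,s)=(R_k(x),R_j(x))$. Define

$$
w(x,x')=\tfrac12\{\operatorname{sgn}(r-r')-\operatorname{sgn}(s-s')\},
\qquad
\Gamma(Q)=\mathbb E_Q[w_+(X,X')\operatorname{sgn}(\tilde T'-\tilde T)],
$$

where $w_+=\max(w,0)$. The function $w$ vanishes when the models order a pair in the same way. Since $w$ is antisymmetric, $\theta(Q)=\Gamma(Q)/D(Q)$.

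Dominance depends only on the numerator. Put $\overline\Gamma(P)=\sup_{Q\in\mathcal Q(P)}\Gamma(Q)$. By the range of $D$, we have $\overline\theta<0$ if and only if $\overline\Gamma<0$, and in that case

$$
\overline\theta\le2\overline\Gamma\le p\,\overline\theta. \tag{1}
$$

### 2.2 Comparison of two models without a horizon

The disagreements between two rankings have a monotone structure. If $w(x,x')>0$, then $r\ge r'$ and $s\le s'$, with at least one inequality strict. Hence

$$
w(x,x')>0\quad\Longrightarrow\quad w(\cdot,x')\ge w(\cdot,x)\ \text{ and }\ r-s>r'-s'. \tag{2}
$$

This property lets each early-censored individual solve a separate problem. Define

$$
\psi(x,t)=\mathbb E_P\bigl[\{(1-I)\,w(X,x)+I\,w_+(X,x)\}\operatorname{sgn}(t-\tilde Y)\bigr],
$$

$$
\beta=\mathbb E_P\bigl[(1-I)(1-I')\,w_+(X,X')\operatorname{sgn}(\tilde Y'-\tilde Y)\bigr].
$$

Here $\beta$ is the contribution of pairs with no early-censored member. The function $\psi(x,t)$ is the contribution of an event at $t$ when each early-censored partner is placed at its censoring time. For early-censored $o$, let $a(o)=\sup_{y<t<\tau}\psi(x,t)$. For $0\le m\le\mu$, let

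$$
B(m)=\beta+\mathbb E_P[I\,a(O)]+\sup_z\,\mathbb E_P\bigl[I\,z(O)\{\psi(X,\tau)-a(O)\}\bigr],
$$

where $z$ ranges over measurable functions into $[0,1]$ with $\mathbb E_P[Iz(O)]=m$. The supremum selects the mass $m$ with the largest values of $\psi(X,\tau)-a(O)$. If $\tau=\infty$, only $m=0$ is allowed and the last term is absent.

**Proposition 1.** *Let $\kappa(Q)=\mathbb E_Q[ZZ'w_+(X,X')]$. For every $P$ and every allowed $m$,*

$$
\sup\{\Gamma(Q)+\kappa(Q):Q\in\mathcal Q(P),\ m(Q)=m\}=B(m).
$$

Replacing a partner's event time by its censoring time, and optimizing first at fixed $m$, are the devices used for one model by Komiyama and Matsuda (2026b, Section 2.3). Proposition 1 shows that, because of (2), they lose exactly the term $\kappa(Q)$ when two rankings are compared. This term counts pairs tied at the horizon, so it vanishes when there is no horizon.

**Theorem 1 (Sharp bounds without a horizon).** *Let $\tau=\infty$. For every $P$ and every pair of scores, with or without ties,*

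$$
\overline\theta(P)=2\beta+2\,\mathbb E_P\Bigl[(1-\Delta)\sup_{t>Y}\psi(X,t)\Bigr].
$$

*Exchanging the models and changing the sign gives the sharp lower bound.*

### 2.3 Comparison of two models with a horizon

With a finite horizon, dropping $\kappa(Q)$ gives explicit outer bounds. Define

$$
B^*=\sup_mB(m)=\beta+\mathbb E_P\Bigl[I\sup_{t\in A(O)}\psi(X,t)\Bigr],
\qquad
\theta^*=\sup_m\frac{B(m)}{D_m},
$$

$$
\overline\kappa=\mathbb E_P[II'w_+(X,X')]\le\mu^2/2 .
$$

The quantity $\overline\kappa$ is identified and does not change when the models are exchanged. We also use $B^*$ when $\tau=\infty$, in which case $B^*=\overline\Gamma$.

**Theorem 2 (Explicit bounds with a horizon).** *Let $\tau<\infty$.*

(i) *Outer set.* $\overline\Gamma\le B^*$ *and* $\overline\theta\le\theta^*$.

(ii) *Error.* $B^*-\overline\Gamma\le\overline\kappa$ *and* $\theta^*-\overline\theta\le\overline\kappa/D_\mu\le\mu^2/p$.

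(iii) *Width. The interval $[-B^*_{kj},B^*_{jk}]$ is at most twice as wide as the identified set of $\Gamma$. The interval $[-\theta^*_{kj},\theta^*_{jk}]$ is at most $2+\mu/p$ times as wide as the identified set of $\theta$.*

For example, suppose that $\mu=0.1$, that $p=0.4$, and that the models disagree on 10% of the early-censored pairs. Then $\theta^*$ is within $0.0016$ of the sharp bound.

For a single model, the error can be removed. Take $R_j$ constant and $R_k$ continuous. Then $\kappa(Q)=m(Q)^2/4$ depends only on how many individuals reach the horizon. Proposition 1 gives the sharp upper bound $\frac12+\sup_m\{B(m)-m^2/4\}/D_m$ on $\mathcal C_k$, which is another form of the result of Komiyama and Matsuda (2026b).

For two models, $\kappa(Q)$ depends on which individuals reach the horizon. The next theorem shows that the error then cannot be removed efficiently unless $\mathrm P=\mathrm{NP}$.

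**Theorem 3 (Hardness of robust dominance).** *Fix $\tau<\infty$ and $\varepsilon\in(0,1)$. Given a finite sample of observed times, event indicators, and two scores, with rational entries, deciding whether its empirical distribution satisfies $\overline\theta<0$ is coNP-complete. This remains true when $p\ge1-\varepsilon$, so that at most a fraction $\varepsilon$ of the sample is censored.*

Tied scores and tied event times are not the cause. The proof shows that the hard distributions can be given continuous scores and continuous observed event times without changing $\overline\Gamma$.

### 2.4 Comparison of multiple models

The pairwise bounds determine the worst-case regret among $K$ models. As in Komiyama and Matsuda (2026a), the supremum over $Q$ commutes with the maximum over competitors, so

$$
\operatorname{Reg}_j(P):=\sup_{Q\in\mathcal Q(P)}\Bigl\{\max_k\mathcal C_k(Q)-\mathcal C_j(Q)\Bigr\}=\max_k\overline\theta_{jk}(P).
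$$

Theorem 1 gives this regret exactly when $\tau=\infty$. When $\tau<\infty$, Theorem 2 gives it to within $\mu^2/p$, and the reduction proving Theorem 3 shows that deciding whether it is positive is NP-hard.

## 3 Estimation and inference

Section 3.1 defines the estimators, Section 3.2 gives their rate of convergence, and Section 3.3 determines which margins of dominance can be detected. The letter $c$ denotes absolute constants whose value may change from one statement to another. The following assumption holds throughout.

**Assumption 1.** The observations $O_1,\dots,O_n$, $n\ge2$, are independent draws from $P$. The $K\ge2$ models and the horizon are chosen independently of them.

### 3.1 Estimators

We estimate each bound by maximizing over the event times that the sample allows. For $\mathbf t\in\prod_iA(O_i)$, let

$$
\Gamma_n(\mathbf t)=\frac1{n^2}\sum_{i,l}w_+(X_i,X_l)\operatorname{sgn}(t_l-t_i),
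\qquad
D_n(\mathbf t)=\frac12-\frac12\Bigl\{\frac1n\sum_i\mathbf 1(t_i=\tau)\Bigr\}^2 .
$$

Define $\widehat\Gamma=\max_{\mathbf t}\Gamma_n(\mathbf t)$ and $\widehat\theta=\max_{\mathbf t}\Gamma_n(\mathbf t)/D_n(\mathbf t)$, with $\widehat\theta=0$ if no event is observed before $\tau$. Appendix B shows that $\widehat\Gamma=\overline\Gamma(P_n)$, where $P_n$ is the empirical distribution. Let $\widehat B$ be $B^*$ evaluated at $P_n$.

The estimator $\widehat B$ requires $O(n^2)$ operations, because one pass through the sorted times gives the step function $\psi(X_i,\cdot)$. If $\tau=\infty$, then $\widehat\Gamma=\widehat B$.

If $\tau<\infty$, both $\widehat\Gamma$ and $\widehat\theta$ can be computed in $O(2^nn^2)$ operations. For each subset of the early-censored individuals, record its members as censored at $\tau$ and apply Proposition 1 with $m=0$.

### 3.2 Convergence rates and asymptotic distribution

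Although $\widehat\theta$ optimizes a nonconvex function with one parameter for each early-censored individual, it converges at the parametric rate.

**Theorem 4 (Uniform rate).** *For every $P$, every $\tau\in(0,\infty]$, and every $\alpha\in(0,1)$, the following hold together with probability at least $1-\alpha$, where $\delta_n=c\sqrt{\log(K/\alpha)/n}$.*

(i) *Bounds. For all $j$ and $k$,*

$$
|\widehat\Gamma_{jk}-\overline\Gamma_{jk}(P)|\le\delta_n,
\qquad
|\widehat\theta_{jk}-\overline\theta_{jk}(P)|\le\delta_n/p .
$$

(ii) *Model choice. Any $\widehat\jmath$ minimizing $\max_k\widehat\theta_{jk}$ satisfies*

$$
\operatorname{Reg}_{\widehat\jmath}(P)\le\min_j\operatorname{Reg}_j(P)+2\delta_n/p .
$$

Taking one score constant gives the same uniform rate for the bounds on a single C-index. The proof uses an envelope argument in the manner of Milgrom and Segal (2002). It controls the best contribution available to each individual, which varies far less than the event time that attains it.

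The explicit estimator $\widehat B$ is also asymptotically normal under a uniqueness condition. Write $\psi(x,t)=\mathbb E_Pf_{x,t}(O)$, where $f_{x,t}$ is the integrand that defines $\psi$. For early-censored $o$, enlarge $A(o)$ to $\bar A(o)$ by adding $y$ and a point $\tau-$, at which $f_{x,t}$ is defined as its limit as $t\uparrow\tau$.

**Proposition 2 (Asymptotic normality).** *Suppose that $Y$ has no atom in $[0,\tau)$. Suppose also that, for almost every early-censored $o$, the function $\psi(x,\cdot)$ has a unique maximizer $t^*(o)$ on $\bar A(o)$. Put*

$$
\chi(O,O')=I\,f_{X,t^*(O)}(O')+(1-I)(1-I')\,w_+(X,X')\operatorname{sgn}(\tilde Y'-\tilde Y).
$$

*Then $\sqrt n(\widehat B-B^*)$ converges in distribution to $N(0,\sigma^2)$, where*

$$
\sigma^2=\operatorname{Var}\bigl(\mathbb E[\chi(O,O')+\chi(O',O)\mid O]\bigr).
$$

*Replacing $P$ by $P_n$ and $t^*$ by sample maximizers gives a consistent estimator of $\sigma^2$.*

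### 3.3 Confidence bounds and tests

A test of dominance can be made valid at every sample size. Define

$$
U_{jk}=\frac n{n-1}\widehat\Gamma_{jk}+\sqrt{\frac{\log(1/\alpha)}{n-1}},
$$

and reject $H_0:\overline\theta_{jk}(P)\ge0$ when $U_{jk}<0$. Let $U^*_{jk}$ be the same statistic with $\widehat B$ in place of $\widehat\Gamma$.

**Proposition 3 (Test of robust strict dominance).** *Let $\eta_n=c\sqrt{\log(2/\alpha)/n}$. The following hold for every $P$ and $n$.*

(i) *Level.* $\Pr\{\overline\Gamma_{jk}(P)\le U_{jk}\le U^*_{jk}\}\ge1-\alpha$. *Hence both tests have level $\alpha$.*

(ii) *Power. If $\overline\Gamma_{jk}(P)\le-\eta_n$, then $\Pr(U_{jk}<0)\ge1-\alpha$. If $\overline\Gamma_{jk}(P)\le-\overline\kappa-\eta_n$, then $\Pr(U^*_{jk}<0)\ge1-\alpha$.*

Requiring rejection against every competitor gives a level-$\alpha$ intersection–union test (Berger, 1982) of whether a prespecified model is robustly best.

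The first test may need exponential time, and the second needs an additional margin $\overline\kappa$. Our last theorem shows that some compromise of this kind is unavoidable. Let $\mathcal P$ contain all distributions of $(Y,\Delta,R_j,R_k)$ with $p\ge1/2$. A sequence of tests *resolves the margin* $\varepsilon_n$ if, for all large $n$ and all $P\in\mathcal P$, it rejects with probability at most $1/3$ when $\overline\theta(P)\ge0$ and at least $2/3$ when $\overline\theta(P)\le-\varepsilon_n$.

A test is *efficient* if it is a randomized algorithm that runs in polynomial time on rational data. We use the randomized exponential time hypothesis in the following form: no bounded-error algorithm solves 3-SAT with $N$ variables in time $2^{o(N)}$ (cf. Impagliazzo & Paturi, 2001).

**Theorem 5 (Statistical and computational limits).**

(i) *Statistical limit. For every $\tau$, some tests resolve $c/\sqrt n$, and none resolve $1/(5\sqrt n)$. If $\tau=\infty$, the former can be taken to use $O(n^2)$ operations.*

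(ii) *No polynomial rate. Let $\tau<\infty$. If efficient tests resolve $n^{-\gamma}$ for some $\gamma>0$, then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

(iii) *Logarithmic rates. Let $\tau<\infty$. Some efficient tests resolve $c(\log n)^{-1/2}$. Under the randomized exponential time hypothesis, there is an absolute constant $\gamma_0$ such that no efficient tests resolve $(\log n)^{-\gamma_0}$.*

An estimator of $\overline\theta$ yields a test by thresholding. The rate in $n$ in Theorem 4(i) is therefore optimal, and the computational limits apply to estimators as well.

## 4 Conclusion

This paper has determined when right-censored data can rank survival models by concordance without assumptions on the censoring. Without a horizon, the answer is an explicit formula. With a horizon, the formula is accurate to second order in the censoring proportion, and the sharp bound can still be estimated at the parametric rate. The remaining obstacle is computational: it lies in choosing which censored individuals reach the horizon. In applications, the explicit bounds can be reported together with the error guarantee of Theorem 2.

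The results have limitations. The hardness statements concern the worst case and do not exclude fast exact computation for particular data sets. The exponents in Theorem 5(iii) do not match. The finite-sample tests are conservative, and we have derived a limiting distribution only for the explicit bound. We have not studied the procedures numerically.

## Appendix

## A Proofs for Section 2

*Preliminaries.* Times and scores enter only through their order. Except in the proof of Theorem 3, we therefore take the scores in $(0,1)$ and $\tau=1$. If $\tau=\infty$, the time change $t\mapsto t/(1+t)$ has the same effect, except that $1$ is excluded from $A(o)$, so that $m=0$.

A *completion* is a Markov kernel $\Lambda$ with $\Lambda(o,A(o))=1$ for every $o$. Under any $Q\in\mathcal Q(P)$, the conditional law of $\tilde T$ given $O$ has a version that is a completion. Conversely, draw $O$ from $P$ and $t$ from $\Lambda(O,\cdot)$, and set $C=Y$. Set $T=t$ if $I=1$, $T=Y$ if $\Delta=1$, and $T=Y+1$ otherwise. This defines a member of $\mathcal Q(P)$ with $\tilde T=t$. We may thus optimize over completions.

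Suppose that the observed event times have no atoms, and let $\xi$ be an independent uniform variable on $(0,1)$. For censored individuals, replace $T<1$ by $T+\eta\xi(1-T)$ and $T\ge1$ by $T+\xi$, where $0<\eta<1$. This makes $T$ continuous and preserves $D$. As $\eta\downarrow0$, each untied pair eventually keeps its order. A tie between two censored individuals before the horizon is broken symmetrically and still contributes zero on average. Ties with observed events before the horizon have probability zero. Hence $\Gamma$ converges to its original value, which proves the claim about continuous $T$ in Section 2.1.

### Proof of Proposition 1

*Upper bound.* Split $\Gamma$ according to $(I,I')$. Pairs with $I=I'=0$ contribute $\beta$. By antisymmetry of $w$, the two kinds of mixed pairs together contribute $\mathbb E[(1-I)I'w(X,X')\operatorname{sgn}(\tilde T'-\tilde Y)]$. Therefore

$$
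\Gamma(Q)+\kappa(Q)=\beta+\mathbb E_Q[I\psi(X,\tilde T)]-\mathbb E_Q[II'w_+(X,X')\,E], \tag{A.1}
$$

where

$$
E=\operatorname{sgn}(\tilde T'-Y)-\operatorname{sgn}(\tilde T'-\tilde T)-ZZ'.
$$

When $I=I'=1$, we have $E\ge0$. Indeed, $E=0$ if $ZZ'=1$, and otherwise the inequality follows from $Y<\tilde T$. With $z(o)=Q(Z=1\mid O=o)$,

$$
\mathbb E_Q[I\psi(X,\tilde T)]\le\mathbb E_P\bigl[I\{(1-z(O))a(O)+z(O)\psi(X,1)\}\bigr].
$$

Thus $\Gamma(Q)+\kappa(Q)\le B(m)$.

*Individual choices.* Let $\mathcal G\subset(0,1]$ be a finite set containing $1$. For early-censored $o$, define

$$
a_{\mathcal G}(o)=\max_{g\in\mathcal G,\ g>y}\psi(x,g-),
\qquad
d(o)=\psi(x,1)-a_{\mathcal G}(o),
$$

where $\psi(x,g-)$ is the left limit. Let $g(o)$ be the largest maximizer. We claim that any two early-censored observations satisfy

$$
w(x,x')>0\ \text{ and }\ g(o')>y
\quad\Longrightarrow\quad
g(o)\le g(o')\ \text{ and }\ d(o)\le d(o'). \tag{A.2}
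$$

The argument is one of increasing differences (Topkis, 1978). By (2), $\psi(x',t)-\psi(x,t)$ is nondecreasing in $t$. Write $g=g(o)$ and $g'=g(o')$. Since $g'>y$, we have $\psi(x,g-)\ge\psi(x,g'-)$. If $g>g'$, then $g$ is available to $o'$ and

$$
\psi(x',g-)-\psi(x',g'-)\ge\psi(x,g-)-\psi(x,g'-)\ge0,
$$

which contradicts the choice of $g'$ as the largest maximizer. Also,

$$
d(o')=\psi(x',1)-\psi(x',g'-)\ge\psi(x,1)-\psi(x,g'-)\ge d(o).
$$

This proves (A.2).

*Construction.* Put $v(x)=(1+r-s)/2\in(0,1)$, and let $\xi$ be an independent uniform variable. Order the early-censored individuals lexicographically by $(d(O),-v(X),\xi)$. Set $Z=1$ on an upper set of mass $m$, obtained by taking quantiles of the three coordinates in turn, and set $Z=0$ elsewhere. This choice maximizes $\mathbb E[Zd(O)]$ among selections of mass $m$. For $\eta>0$, give each early-censored individual the time

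$$
\tilde T_\eta=
\begin{cases}
1,&Z=1,\\
\max\{g(O)-\eta v(X),\ (Y+g(O))/2\},&Z=0.
\end{cases}
$$

In the second case, $Y<\tilde T_\eta<g(O)\le1$. This defines $Q_\eta\in\mathcal Q(P)$ with $m(Q_\eta)=m$.

Every early-censored pair with $w(X,X')>0$ has $E=0$ for all small $\eta$. There are three cases.

- If $Z'=1$, then $\operatorname{sgn}(\tilde T_\eta'-Y)=1=\operatorname{sgn}(\tilde T'_\eta-\tilde T_\eta)+ZZ'$.
- If $Z'=0$ and $g(O')\le Y$, then $\tilde T'_\eta<Y<\tilde T_\eta$, so both signs equal $-1$.
- If $Z'=0$ and $g(O')>Y$, then (A.2) and $v(X)>v(X')$ place the first individual strictly below the second in the lexicographic order. Hence $Z=0$. Since also $g(O)\le g(O')$, we have $Y<\tilde T_\eta<\tilde T'_\eta$ for small $\eta$, so both signs equal $1$.

By (A.1) and dominated convergence, as $\eta\downarrow0$,

$$
\Gamma(Q_\eta)+\kappa(Q_\eta)\to\beta+\mathbb E[Ia_{\mathcal G}]+\mathbb E[Zd]\ \ge\ B(m)-\mathbb E_P[I(a-a_{\mathcal G})].
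$$

The last inequality uses $a_{\mathcal G}\le a$ and the optimality of $Z$.

Finally, let $\mathcal G$ increase to a countable dense set. For $y<t<1$, the value $\psi(x,t)$ is the average of $\psi(x,t-)$ and $\psi(x,t+)$. Each of these is a limit of values $\psi(x,g-)$ at grid points $g>y$. Thus $a_{\mathcal G}\uparrow a$, and the error term tends to zero. ∎

### Proof of Theorem 1

If $\tau=\infty$, every $Q$ has $m(Q)=0$, $\kappa(Q)=0$, and $D(Q)=1/2$. Proposition 1 gives $\overline\theta=2B(0)$, which is the stated formula. ∎

### Proof of Theorem 2

*Parts (i) and (ii).* Proposition 1 gives

$$
B^*=\sup_Q\{\Gamma(Q)+\kappa(Q)\},
\qquad
\theta^*=\sup_Q\frac{\Gamma(Q)+\kappa(Q)}{D(Q)}.
$$

The claims follow from $0\le\kappa(Q)\le\overline\kappa$ and $D(Q)\ge D_\mu\ge p/2$.

*Part (iii).* Give every early-censored individual the time $\max\{1-\eta v(X),(Y+1)/2\}$, and form a second completion by using $1-v$ in place of $v$. Both have $m=0$. As $\eta\downarrow0$, the mixed pairs have the same limiting contribution under the two completions. By (2), the early-censored pairs contribute $\overline\kappa$ under the first and $-\overline\kappa$ under the second.

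The identified sets of $\Gamma$ and $\theta$ therefore have widths at least $2\overline\kappa$ and $2\overline\kappa/D_0$. By part (ii), the outer intervals add at most $2\overline\kappa$ and $2\overline\kappa/D_\mu$ to these widths. The result follows from

$$
\frac{D_0}{D_\mu}=\frac{(p+\mu)(2-p-\mu)}{p(2-p)}\le1+\frac\mu p. \qquad ∎
$$

### Proof of Theorem 3

*Membership.* By (B.1) below, dominance fails exactly when $\Gamma_n(\mathbf t)\ge0$ for some allowed $\mathbf t$. The joint order of $\mathbf t$, the observed times, and $\tau$ is a certificate that can be checked in polynomial time.

*Construction.* A permutation $\pi$ of $\{1,\dots,q\}$ defines a permutation graph, in which $i>l$ are adjacent when $\pi(i)<\pi(l)$. Deciding whether a permutation graph has a cut with at least $L$ edges is NP-complete (de Figueiredo et al., 2023). A defining permutation can be found from the graph in polynomial time (McConnell & Spinrad, 1999). We may assume $0\le L\le q^2$.

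Let $d_i$ be the degree of vertex $i$, and let $e_i$ be its number of neighbors larger than $i$. Put $M=2q$, $G_{q+1}=0$, and

$$
G_i=2M(q-i+1)+d_i/2-2e_i,\qquad 1\le i\le q.
$$

Since $d_i/2-2e_i\in[-3q/2,\,q/2]$, the sequence $G_1,\dots,G_{q+1}$ is strictly decreasing. Rescale time so that $\tau=q+2$. Let $P$ give the following types probabilities proportional to their weights, with $i=1,\dots,q$.

| Type | Scores $(r,s)$ | Observation | Weight |
|---|---|---|---|
| Vertex $i$ | $(i,\ \pi(i))$ | censored at $i$ | $1$ |
| Barrier $i$ | $(0,\ q+1)$ | event at $i+\frac12$ | $M$ |
| Survivor $i$ | $(i+\frac12,\ i-q-1)$ | censored at $\tau$ | $G_i-G_{i+1}$ |
| First offset | $(-1,\ -q-2)$ | event at $1$ or $2$ | $1$ |
| Second offset | $(-2,\ -q-1)$ | event at $2$ or $1$ | $\lvert b\rvert$ |
| Padding | $(-3,\ -q-3)$ | event at $1$ | chosen below |

The number $b$ is also chosen below. The first offset has the earlier event if $b>0$ and the later event otherwise.

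The function $w_+$ equals one on the following ordered pairs of types and is zero on all others:

- (vertex $i$, vertex $l$), for each edge with $i>l$;
- (vertex $i$, barrier $l$), for all $i$ and $l$;
- (survivor $l$, vertex $i$), for $i\le l$;
- (survivor $i$, barrier $l$), for all $i$ and $l$;
- (first offset, second offset).

Since $w=0$ within a type, $\Gamma$ is affine in the law of $\tilde T$ within each vertex type. Its supremum is therefore unchanged if each vertex receives a single time $t_i\in(i,\tau]$. Put $z_i=\mathbf 1(t_i=\tau)$, and let $W$ be the total weight. Then

$$
W^2\Gamma=b-qMG_1+\sum_{\text{edges }i>l}\operatorname{sgn}(t_l-t_i)+\sum_i\Bigl\{M\sum_l\operatorname{sgn}(l+\tfrac12-t_i)+G_i(z_i-1)\Bigr\}.
$$

*Reduction to cuts.* If $i+1<t_i<\tau$, moving $t_i$ to $i+\frac14$ gains at least $2M$ from the barriers and loses at most $2q$ from the edges. We may thus assume that every $t_i<\tau$ lies in $(i,i+1]$. These times are then ordered by their indices. Moving each of them to $i+\frac14$ changes no edge term and decreases no barrier term.

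For $t_i\in\{i+\frac14,\tau\}$, an edge with $i>l$ contributes $-1+2z_l-z_iz_l$. Moreover,

$$
\sum_l\operatorname{sgn}(l+\tfrac12-t_i)=q-2i+2-2(q-i+1)z_i .
$$

The coefficient of $z_i$ in $W^2\Gamma$ is therefore $2e_i-2M(q-i+1)+G_i=d_i/2$. Hence

$$
W^2\Gamma=b+b_0+\frac12\sum_id_iz_i-\sum_{\text{edges }i>l}z_iz_l=b+b_0+\frac12\operatorname{cut}(z),
$$

where $b_0=qM(1-G_1)-\frac12\sum_id_i-\sum_iG_i$. Choose $b=\frac14-\frac L2-b_0$. Then

$$
W^2\,\overline\Gamma(P)=\tfrac12(\operatorname{maxcut}-L)+\tfrac14 . \tag{A.3}
$$

This is at least $1/4$ if a cut with at least $L$ edges exists, and at most $-1/4$ otherwise.

The weights defined so far are multiples of $1/4$ and have sum $O(q^4)$. Choose the padding so that it forms at least a fraction $1-\varepsilon$ of $W$, the number $4W$ is a power of two, and $W=O(q^4/\varepsilon)$. Then $P$ is the empirical distribution of $4W$ observations, it satisfies $p\ge1-\varepsilon$, and it can be constructed in polynomial time. This proves the theorem.

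*Continuous version.* For each individual, draw $\xi$ uniformly from $(0,1/10)$ and add it to both scores and to any observed event time. This changes no value of $w$. Barrier $i$ remains in $(i+\frac14,i+1)$, and the offsets keep their order. The same argument therefore gives (A.3). ∎

## B Proofs for Section 3

*Preliminaries.* We keep the normalization of Appendix A and write $Pf=\int f\,dP$. Let $P\Lambda$ be the law of $(X,\tilde T)$ under a completion $\Lambda$, and regard $\Gamma$ and $D$ as functions of this law. For $|\lambda|\le1$, define

$$
V_\lambda(P)=\sup_\Lambda\{\Gamma(P\Lambda)-\lambda D(P\Lambda)\}.
$$

Every allowed vector $\mathbf t$ defines a completion of $P_n$. Conversely, given $\Lambda$, draw the $t_i$ independently from $\Lambda(O_i,\cdot)$. Then $\Gamma_n(\mathbf t)$ has mean $\Gamma(P_n\Lambda)$, because $w(x,x)=0$. The mean of $D_n(\mathbf t)$ is within $1/(8n)$ of $D(P_n\Lambda)$, because $n^{-1}\sum_i\mathbf 1(t_i=1)$ has variance at most $1/(4n)$. Therefore

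$$
0\le V_\lambda(P_n)-\max_{\mathbf t}\{\Gamma_n(\mathbf t)-\lambda D_n(\mathbf t)\}\le\frac{|\lambda|}{8n}. \tag{B.1}
$$

In particular, $\widehat\Gamma=\overline\Gamma(P_n)$.

For a probability measure $\nu$ on $[0,1]^3$ and $|b|\le1$, define

$$
\phi_{\nu,b}(x,t)=\int w(x',x)\operatorname{sgn}(t-t')\,d\nu(x',t')+b\,\mathbf 1(t=1),
\qquad
h_{\nu,b}(o)=\sup_{t\in A(o)}\phi_{\nu,b}(x,t).
$$

Let $\mathcal H$ be the class of all functions $h_{\nu,b}$, and put $\|P_1-P_0\|_{\mathcal H}=\sup_{h\in\mathcal H}|P_1h-P_0h|$. Every member of $\mathcal H$ is bounded by $2$ in absolute value.

The function $\phi_{\nu,b}(x,\cdot)$ is continuous outside a countable set that does not depend on $x$. For early-censored $o$, the supremum can therefore be restricted to a fixed countable set of times. It follows that $h_{\nu,b}$ is measurable and is attained to any given accuracy by a measurable choice of $t$.

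**Lemma B.1.** *For any observed-data distributions $P_0$ and $P_1$ and any $|\lambda|\le1$,*

$$
|V_\lambda(P_1)-V_\lambda(P_0)|\le\|P_1-P_0\|_{\mathcal H}.
$$

*Proof.* Put $F=\Gamma-\lambda D$. Then

$$
F(\nu)=-\frac\lambda2+\frac12\iint\bigl\{w(x',x)\operatorname{sgn}(t-t')+\lambda\mathbf 1(t=t'=1)\bigr\}\,d\nu\,d\nu .
$$

The integrand is symmetric and bounded by one in absolute value. Let $\phi=\phi_{\nu,b}$ with $b=\lambda\nu(t=1)$. If $\nu'-\nu$ is $\delta$ times a difference of two probability measures, then

$$
F(\nu')\ge F(\nu)+\int\phi\,d(\nu'-\nu)-2\delta^2. \tag{B.2}
$$

Let $P_u=(1-u)P_0+uP_1$ and $V(u)=V_\lambda(P_u)$. Fix $u,\delta\in(0,1)$, and choose $\Lambda$ with $F(P_u\Lambda)\ge V(u)-\delta^2$. Take $\nu=P_u\Lambda$, with $\phi$ as above and $h=h_{\nu,b}$. Define

$$
\rho(o)=h(o)-\int\phi(x,t)\,\Lambda(o,dt)\ge0 .
$$

For any completion $\Lambda'$, the kernel $(1-\delta)\Lambda+\delta\Lambda'$ is also a completion. By (B.2) and the choice of $\Lambda$,

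$$
\delta\int\phi\,d(P_u\Lambda'-P_u\Lambda)\le3\delta^2 .
$$

Taking $\Lambda'$ to approach the supremum in $h$ gives $P_u\rho\le3\delta$. Since $\rho\ge0$, it follows that $|P_1\rho-P_0\rho|\le3\delta/\min(u,1-u)$.

Now apply (B.2) with $\nu'=P_{u'}\Lambda$. This gives

$$
V(u')\ge V(u)-\delta^2+(u'-u)(P_1-P_0)(h-\rho)-2(u'-u)^2 .
$$

Letting $\delta\downarrow0$ and then exchanging $u$ and $u'$, we obtain

$$
|V(u')-V(u)|\le|u'-u|\,\|P_1-P_0\|_{\mathcal H}+2(u'-u)^2,
\qquad u,u'\in(0,1).
$$

Summing over finer and finer partitions removes the quadratic term. Finally, $F(P_u\Lambda)$ is $2$-Lipschitz in $u$ for every $\Lambda$, so $V$ is continuous at $0$ and $1$. ∎

**Lemma B.2.** *For every $P$ and $n$, $\ \mathbb E\|P_n-P\|_{\mathcal H}\le c/\sqrt n$.*

*Proof.* We use Theorem 1 of Aistleitner and Dick (2014) in dimension three. For every probability measure $\nu$ on $[0,1]^3$ and every $N$, it provides a uniform measure $\nu_N$ on $N$ points such that $|\nu_N(S)-\nu(S)|$ is at most

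$$
\zeta_N=63\sqrt3\,(2+\log_2N)^5/N
$$

for every axis-parallel box $S$ with a vertex at the origin.

We have $\operatorname{sgn}(r'-r)=1-\mathbf 1(r'\le r)-\mathbf 1(r'<r)$, and similar identities hold for $s$ and $t$. A product of two such signs is a signed sum of nine box indicators. Hence $\phi_{\nu,b}$ and $\phi_{\nu_N,b}$ differ by at most $9\zeta_N$ everywhere, and so do $h_{\nu,b}$ and $h_{\nu_N,b}$.

Fix $\varepsilon\in(0,1/2)$, and choose $N\le c\,\varepsilon^{-1}\log^5(1/\varepsilon)$ with $9\zeta_N\le\varepsilon/2$. Let $\mathcal H_\varepsilon$ contain the functions $h_{\nu,b}$ for which $\nu$ is uniform on $N$ points and $b$ belongs to a fixed $(\varepsilon/2)$-net of $[-1,1]$ with at most $3/\varepsilon$ elements. Every member of $\mathcal H$ is uniformly within $\varepsilon$ of a member of $\mathcal H_\varepsilon$.

Consider $\ell$ fixed observations. The values of $h_{\nu,b}\in\mathcal H_\varepsilon$ on them are determined by $b$ and by three weak orders. These are the orders of the $N$ points and the observations in each coordinate, with the value $1$ included in the time coordinate. Inserting the $N$ points one at a time shows that $\mathcal H_\varepsilon$ has at most

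$$
(3/\varepsilon)(2\ell+2N+3)^{3N} \tag{B.3}
$$

distinct restrictions to the $\ell$ observations.

We turn this count into an entropy bound by the sampling argument of Dudley (1978). Let $\Pi$ be any probability measure, and suppose that $J\ge2$ members of $\mathcal H_\varepsilon$ are $\varepsilon$-separated in $L_2(\Pi)$. Any two of them differ on a set of measure at least $\varepsilon^2/16$. Draw $\ell=\lceil32\varepsilon^{-2}\log J\rceil$ points from $\Pi$. The probability that some pair agrees at all these points is at most $\frac12J^2e^{-\ell\varepsilon^2/16}<1$. Hence $J$ is at most (B.3).

Taking logarithms gives $N^{-1}\log J\le c\log(1/\varepsilon)+3\log(1+N^{-1}\log J)$. Thus

$$
\log J\le c\,\varepsilon^{-1}\log^6(1/\varepsilon).
$$

The right-hand side therefore bounds the logarithm of the $2\varepsilon$-covering number of $\mathcal H$ in $L_2(\Pi)$, uniformly in $\Pi$. Its square root is integrable at zero.

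For a uniformly bounded measurable class, $\sqrt n\,\mathbb E\|P_n-P\|_{\mathcal H}$ is at most a constant multiple of the uniform entropy integral (van der Vaart & Wellner, 1996, Theorem 2.14.1). The measurability condition holds because the supremum can be restricted to uniform measures on finitely many points, and $h_{\nu,b}(o)$ is jointly Borel in those points, $b$, and $o$. This proves the lemma. ∎

### Proof of Theorem 4

*Part (i).* Changing one observation changes $\|P_n-P\|_{\mathcal H}$ by at most $4/n$. We combine Lemma B.2 with the bounded differences inequality and a union bound over the $K^2$ pairs of models. For a large enough constant in $\delta_n$, with probability at least $1-\alpha/2$,

$$
\|P_n-P\|_{\mathcal H}+\frac1{8n}\le\delta_n
$$

for all pairs. The claim for $\widehat\Gamma$ follows from (B.1) and Lemma B.1 with $\lambda=0$.

Both $\widehat\theta$ and $\overline\theta$ lie in $[-1,1]$, so the second claim is trivial if $\delta_n\ge2p$. Otherwise, $np\ge np^2>(c^2/4)\log(K/\alpha)$. For large enough $c$, the probability of observing no event before $\tau$ is then at most $e^{-np}\le\alpha/2$.

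If there is such an event, put $\lambda=\widehat\theta$. The maximum in (B.1) is zero, so Lemma B.1 gives $|V_\lambda(P)|\le\delta_n$. On the other hand, $V_\lambda(P)=\sup_QD(Q)\{\theta(Q)-\lambda\}$ and $D(Q)\ge p/2$. Considering each sign of $\overline\theta-\lambda$ gives $|V_\lambda(P)|\ge(p/2)|\overline\theta-\lambda|$. Doubling the constant completes the proof.

*Part (ii).* By part (i) and Section 2.4, $\max_k\widehat\theta_{jk}$ is within $\delta_n/p$ of $\operatorname{Reg}_j(P)$ for every $j$. Apply this to $\widehat\jmath$ and to a minimizer of $\operatorname{Reg}_j(P)$. ∎

### Proof of Proposition 2

The class $\mathcal F=\{f_{x,t}\}$ is formed from $I$ and indicators of half-lines by a fixed number of sums, products, and positive parts. It is therefore a bounded Donsker class (van der Vaart & Wellner, 1996, Section 2.10).

Regard $\bar A(o)$ as the compact interval $[y,\tau-]$, together with an isolated point $\tau$ if the horizon is finite. Since $Y$ has no atom before $\tau$, the map $t\mapsto f_{x,t}$ is continuous from $\bar A(o)$ to $L_2(P)$. Almost surely, no two observed times before $\tau$ coincide. Because $w(x,x)=0$, the supremum of $P_nf_{X_i,t}$ over $A(O_i)$ then equals its maximum over $\bar A(O_i)$.

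For each early-censored $i$, let $\widehat t_i$ be a sample maximizer, and put $g_i=f_{X_i,\widehat t_i}-f_{X_i,t^*(O_i)}$. Put $g_i=0$ for the other individuals. The two maximizing properties give

$$
0\le P_ng_i\le(P_n-P)g_i,
\qquad
Pg_i\ge-2\|P_n-P\|_{\mathcal F}. \tag{B.4}
$$

By compactness and uniqueness, for almost every early-censored $o$,

$$
\sup\bigl\{\|f_{x,t}-f_{x,t^*(o)}\|_{L_2(P)}:t\in\bar A(o),\ \psi(x,t)\ge\psi(x,t^*(o))-\eta\bigr\}\to0
$$

as $\eta\downarrow0$. Fix $\delta>0$. This convergence, the second part of (B.4), and the law of large numbers show that the fraction of indices with $\|g_i\|_{L_2(P)}>\delta$ tends to zero in probability.

For those indices, bound $(P_n-P)g_i$ by $2\|P_n-P\|_{\mathcal F}=O_P(n^{-1/2})$. For the remaining indices, use asymptotic equicontinuity and let $\delta\downarrow0$. The first part of (B.4) then yields

$$
\widehat B-\frac1{n^2}\sum_{i,l}\chi(O_i,O_l)=\frac1n\sum_iP_ng_i=o_P(n^{-1/2}).
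$$

Since $\chi$ is bounded and $\mathbb E\chi(O,O')=B^*$, the central limit theorem for V-statistics gives the stated limit.

Squared differences of members of $\mathcal F$ form a Glivenko–Cantelli class, so $n^{-1}\sum_iP_ng_i^2\to0$ in probability. Using sample maximizers therefore changes the empirical variance formula by $o_P(1)$. With $t^*$, that formula is consistent by the law of large numbers for V-statistics. ∎

### Proof of Proposition 3

*Part (i).* Fix $Q\in\mathcal Q(P)$, and generate the observations from a full-data sample with law $Q$. The true truncated times form an allowed vector. Hence $n\widehat\Gamma/(n-1)$ is at least the U-statistic with kernel $\frac12w(X,X')\operatorname{sgn}(\tilde T'-\tilde T)$.

This kernel has mean $\Gamma(Q)$ and takes values in $[-1/2,1/2]$. By Hoeffding (1963, Section 5a), the U-statistic falls at least $u$ below its mean with probability at most $\exp(-2\lfloor n/2\rfloor u^2)\le e^{-(n-1)u^2}$. Thus $\Pr\{U_{jk}<\Gamma(Q)\}\le\alpha$.

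The law of $U_{jk}$ depends only on $P$. Letting $\Gamma(Q)$ increase to $\overline\Gamma(P)$ gives the coverage statement. The inequality $U_{jk}\le U^*_{jk}$ follows from $\overline\Gamma\le B^*$ applied to $P_n$. The numerator bounds in Theorem 2 do not use $p>0$, so they apply to every sample.

*Part (ii).* The first claim follows from Theorem 4(i) with $K=2$. For the second, Theorem 2(ii) gives $\widehat B\le\widehat\Gamma+\overline\kappa(P_n)$. By Hoeffding's inequality, $\overline\kappa(P_n)\le\overline\kappa+c\sqrt{\log(2/\alpha)/n}$ with probability at least $1-\alpha/2$. Combine this with Theorem 4(i) at level $\alpha/2$. ∎

### Proof of Theorem 5

*Part (i).* Proposition 3 with $\alpha=1/3$, together with (1), gives tests that resolve $c/\sqrt n$. Section 3.1 gives their running time when $\tau=\infty$.

For the lower bound, take two equally likely score pairs $x$ and $x'$ with $w(x,x')=1$. Let there be no censoring, and let $T$ take two values before $\tau$. Under $P_\delta$, the later value has probability $\frac12+\delta$ given $x$ and $\frac12-\delta$ given $x'$. Then $\overline\theta(P_\delta)=-\delta$, and the Kullback–Leibler divergence of $P_\delta$ from $P_0$ is at most $4\delta^2$.

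By Pinsker's inequality, the total variation distance between the two laws of the sample is at most $\delta\sqrt{2n}$. This is less than $1/3$ for $\delta=1/(5\sqrt n)$, so no test meets both requirements.

*Part (ii).* We sample from a hard instance, as in Pitt and Valiant (1988). Given a graph and a target cut size, construct $P\in\mathcal P$ as in the proof of Theorem 3 with $\varepsilon=1/2$. By (A.3) and (1), $\overline\theta(P)>0$ if the cut exists, and $\overline\theta(P)\le-1/(2W^2)$ otherwise.

The distribution $P$ is uniform on a list whose length is a power of two, so it can be sampled exactly in polynomial time. Apply the test to $n=\lceil(2W^2)^{1/\gamma}\rceil$ independent draws. For all sufficiently large instances, this decides an NP-complete problem in polynomial time with error probability at most $1/3$.

*Part (iii).* Apply the test of part (i) to the first $\lfloor\log_2n\rfloor$ observations. It resolves $c(\log n)^{-1/2}$ and, by Section 3.1, uses $O(n\log^2n)$ operations.

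For the converse, compose a polynomial-time reduction from 3-SAT with the construction in part (ii). A formula with $N\ge2$ variables has $O(N^3)$ distinct clauses. The resulting distribution therefore has $2W^2\le N^{c_0}$ for an absolute constant $c_0$.

Take $\gamma_0=2c_0$ and $n=\lceil e^{\sqrt N}\rceil$. Then $(\log n)^{-\gamma_0}\le1/(2W^2)$. Efficient tests resolving this margin would solve 3-SAT with bounded error in time $2^{O(\sqrt N)}$, contrary to the hypothesis. ∎
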